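# Counting Responses from Unequal Servers: Information Freshness Under the Heterogeneous Pull Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Pull model, a user replicates a request to $n$ servers and keeps the freshest of the first $k$ responses. Li et al. determined the expected Age-of-Information (AoI) and the best $k$ for identical servers, and left heterogeneous servers open. We give an exact formula for arbitrary independent servers. For Poisson updates and exponential response times with arbitrary rates, we show that it can be evaluated to any precision with polynomially many operations. In that case it is convex in $k$ if faster servers are updated at least as often.

We then let the user choose which servers to query. Suppose that the response time distributions $F_i$ have increasing failure rate on average, and that the updates are Poisson (or stationary renewal with NBUE gaps) with rates $\lambda_i$. Let $\Gamma=\min_t\{t+1/\sum_i\lambda_iF_i(t)\}$ and $\varepsilon=\Gamma\max_i\lambda_i$. If $\varepsilon\le1/100$, an explicit set of servers and an explicit $k$ give expected AoI at most $(1+6\sqrt\varepsilon)\Gamma$, while no stopping rule that ignores timestamps gets below $(1-5\sqrt\varepsilon)\Gamma$. For every $\varepsilon$, an explicit scheme is within a factor 20 of a user who knows all ages and response times in advance.

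## I. Introduction

Quote services, sensor gateways and replicated databases keep copies of changing data on many servers. A user of such a service cares about the Age-of-Information (AoI) [3] of the copy she ends up with. The Pull model of [1], [2] describes her choice. Each further response may bring a fresher copy, but every copy ages while she waits.

For identical servers with Poisson updates of rate $\lambda$ and exponential response times of rate $\nu$, Theorems 1 and 2 of Li et al. [1] show that waiting for $k$ of $n$ responses gives

$$
\mathbb E[\Delta(k)]=\frac1\nu\sum_{j=n-k+1}^{n}\frac1j+\frac1{k\lambda},\tag{1}
$$

and give the minimizer, which is asymptotic to $\sqrt{n\nu/\lambda}$. Section IV-C of [1] leaves heterogeneous servers open, noting that the first $k$ responders can form $\binom nk$ sets of unequal probability.

Heterogeneity brings a second difficulty. Stale servers can fill all $k$ places, and even a rare event of this kind can dominate the mean. *Every value of $k$ can then be worse than necessary by an unbounded factor.* We show that a simple rule for discarding servers repairs this.

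Our contributions are as follows.

- We extend (1) to arbitrary independent servers. For exponential servers with arbitrary rates, the formula yields a $k$ that is optimal to any prescribed precision, using polynomially many operations (Theorem 1).
- For exponential servers whose update and response rates are ordered in the same way, we characterize the optimal $k$ exactly (Theorem 2). The characterization can fail without this ordering.
- For response times with increasing failure rate on average, and a class of update processes that includes Poisson and periodic ones, we give a rule for choosing the servers and $k$ (Theorem 3). It is asymptotically optimal among all stopping rules that ignore timestamps when each server's mean inter-update time is long compared with the achievable AoI (Theorem 4).
- For the same distributions, with any $n$ and any rates, we obtain a scheme within a factor 20 of a clairvoyant user (Theorem 5). The best possible factor is at least 2, and no constant works for arbitrary response times.

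Section II reviews earlier work and Section III sets up the model. Section IV treats replication to all servers, and Section V treats server selection. Section VI gives examples on the role of the assumptions, and Section VII concludes.

## II. Related Work

The closest work is [1] and its conference version [2]. Besides (1), they treat uniform response times and randomly chosen subsets, always for identical servers. Gamma response times are studied in [1] by simulation only.

Waiting for $k$ of $n$ nodes also arises in multicast [4] and replicated storage [5], [6]. In those models the random delays are identically distributed, and in [5], [6] reads are instantaneous. Heterogeneous servers are analyzed in [7] for the time-average AoI of pushed updates. Other query-based models [8], [9] optimize when to sample. We are not aware of an earlier solution of the heterogeneous problem in [1].

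Several of our tools are classical. The set of the first $k$ responders is an order sample in the sense of Rosén [10], and conditioning on its last member, as in Theorem 1, is the usual way to find its law. Our evaluation of that formula uses the exponential sums of Beylkin and Monzón [11], in the form given in [12]. Locating an order statistic through the expected number of arrivals is also a known idea; see Litvak and Tikhomirov [13]. Lemma 1 is a bound of this type for one of the ageing classes of reliability theory [14]. The main new step is the selection rule, together with its bound on the mean reciprocal of the collected update rate.

## III. System Model

Let $\mathcal N=\{1,\dots,n\}$ be the set of servers. All requests are sent at time 0. Server $i$ then holds a copy of age $X_i$, which reaches the user at time $R_i$. The $2n$ variables are independent and have finite means. The age $X_i$ has distribution function $G_i$, and $R_i$ has distribution function $F_i$ and density $f_i$. The user knows these distributions. We write $\bar F_i=1-F_i$ and $\bar G_i=1-G_i$.

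The servers are *exponential* if $X_i$ and $R_i$ are exponential with rates $\lambda_i$ and $\nu_i$. This is the heterogeneous model of [1]. For a set $K$, put $\lambda(K)=\sum_{i\in K}\lambda_i$ and $\nu(K)=\sum_{i\in K}\nu_i$.

In the *$(S,k)$ scheme*, the user queries $S\subseteq\mathcal N$ and waits for $k$ responses. If $K$ is the set of the first $k$ responders and $R_{(k)}$ is the time of the last of them, her AoI is

$$
\Delta(S,k)=R_{(k)}+\min_{i\in K}X_i .
$$

The $(n,k)$ scheme of [1] has AoI $\Delta(k)=\Delta(\mathcal N,k)$. Let $A^*=\min_{S,k}\mathbb E[\Delta(S,k)]$.

We use two benchmarks. A *blind rule* chooses the queried set and the stopping time as any function of the response times, even future ones, and of independent randomness. It then keeps the freshest copy received. Let $A_{\rm blind}$ be the infimum of the expected AoI over blind rules. A *clairvoyant* user also knows the ages and obtains $Z=\min_i(R_i+X_i)$. No stopping rule, including one that reads timestamps, can get below $Z$. Thus

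$$
\mathbb E[Z]\le A_{\rm blind}\le A^*.
$$

Section V uses the following assumptions.

**(A1)** Each $R_i$ has increasing failure rate on average (IFRA): $\bar F_i(vt)\le\bar F_i(t)^v$ for $t>0$ and $v\ge1$. Equivalently, the reverse inequality holds for $0<v\le1$.

**(A2)** There are rates $\lambda_i>0$ with $1-e^{-\lambda_ix}\le G_i(x)\le\lambda_ix$ for all $x\ge0$.

Assumption (A1) covers exponential, shifted exponential and uniform response times, and Gamma response times of shape at least 1 [14]. Assumption (A2) holds for stationary renewal updates of rate $\lambda_i$ whose gaps are new better than used in expectation (NBUE), meaning that the mean residual gap never exceeds $1/\lambda_i$. Indeed, the age then has density at most $\lambda_i$ and hazard rate at least $\lambda_i$. Poisson updates and periodic updates with a uniform phase are examples.

We will use Bernoulli's inequality, $1-wu\ge(1-u)^w$ for $u,w\in[0,1]$. With (A2), it gives $\prod_{i\in K}\bar G_i(x)\ge(1-\ell x)^{\lambda(K)/\ell}$ whenever $\ell\ge\max_{i\in K}\lambda_i$ and $x\le1/\ell$. The same product is at most $e^{-\lambda(K)x}$. Integrating, for every fixed nonempty $K$ we have

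$$
\frac1{\lambda(K)+\ell}\le\mathbb E\Big[\min_{i\in K}X_i\Big]\le\frac1{\lambda(K)}.\tag{2}
$$

We ask three questions, the first two of which come from [1].

*(Q1): What is $\mathbb E[\Delta(k)]$?*

*(Q2): Which $k$ minimizes it?*

*(Q3): Which servers should be queried, and how much is lost by merely counting responses?*

## IV. AoI Minimization

### A. Expected AoI

To answer (Q1), we collect the possible sets of responders into two polynomials in $z$:

$$
P_t(z)=\prod_{i}\big(\bar F_i(t)+zF_i(t)\big),
$$

$$
Q_{t,x}(z)=\sum_i f_i(t)\bar G_i(x)\prod_{j\ne i}\big(\bar F_j(t)+zF_j(t)\bar G_j(x)\big).
$$

We write $[z^j]$ for the coefficient of $z^j$.

**Theorem 1.** *(i) For arbitrary independent servers and $1\le k\le n$,*

$$
\mathbb E[\Delta(k)]=\int_0^\infty\sum_{j<k}[z^j]P_t(z)\,dt+\int_0^\infty\!\!\int_0^\infty[z^{k-1}]Q_{t,x}(z)\,dt\,dx.\tag{3}
$$

*(ii) For exponential servers, let $\rho=\max_{i,j}\max\{\lambda_i/\lambda_j,\nu_i/\nu_j\}$ and $0<\delta<1$. All $n$ values in (3) can be computed to relative error $\delta$ with $\mathrm{poly}(n,\log(\rho/\delta))$ arithmetic operations and evaluations of $\exp$ and $\log$.*

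*Proof.* The polynomial $P_t$ is the generating function of the number of responses by time $t$. So the first integrand is $\mathbb P(R_{(k)}>t)$.

Next, suppose that server $i$ responds at time $t$. It is the $k$-th responder, and all ages in $K$ exceed $x$, exactly when $X_i>x$ and precisely $k-1$ other servers have responded, each with age above $x$. By independence,

$$
\mathbb P\Big(R_{(k)}\in dt,\ \min_{i\in K}X_i>x\Big)=[z^{k-1}]Q_{t,x}(z)\,dt.\tag{4}
$$

Integration proves (i). Part (ii) is proved in Appendix A. ∎

*Remark.* Choosing the smallest computed value gives a $k$ whose expected AoI is within a factor $(1+\delta)/(1-\delta)$ of the minimum. Also, (4) determines the law of $\Delta(k)$, and hence the expectation of each AoI-based utility considered in [1].

### B. Optimal Replication Scheme

We now turn to (Q2) for exponential servers. Let $K_k$ be the set of the first $k$ responders, and let $D(k)=\mathbb E[\Delta(k+1)]-\mathbb E[\Delta(k)]$ for $1\le k<n$. Call the servers *concordant* if $(\lambda_i-\lambda_j)(\nu_i-\nu_j)\ge0$ for all $i,j$. This includes all systems with equal update rates and all systems with equal response rates.

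**Theorem 2.** *For exponential servers,*

$$
D(k)=\mathbb E\bigg[\frac1{\nu(\mathcal N\setminus K_k)}\bigg(1-\sum_{j\notin K_k}\frac{\nu_j\lambda_j}{\lambda(K_k)(\lambda(K_k)+\lambda_j)}\bigg)\bigg].\tag{5}
$$

*If the servers are concordant, then $D$ is strictly increasing. An optimal number of responses is then the smallest $k$ with $D(k)\ge0$, or $n$ if there is no such $k$.*

*Proof.* Given $K_k$, the next response takes mean time $1/\nu(\mathcal N\setminus K_k)$ and comes from $j$ with probability $\nu_j/\nu(\mathcal N\setminus K_k)$. It lowers the conditional mean of the smallest age from $1/\lambda(K_k)$ to $1/(\lambda(K_k)+\lambda_j)$. This gives (5).

The mean waiting increment $\mathbb E[1/\nu(\mathcal N\setminus K_k)]$ increases strictly with $k$. It remains to show that $\mathbb E[1/\lambda(K_k)]$ is convex in $k$.

Fix $2\le k<n$ and condition on $K_{k-1}=C$ and $K_{k+1}=C\cup\{i,j\}$. By concordance we may assume that $\nu_i\ge\nu_j$ and $\lambda_i\ge\lambda_j$. With $s=\nu(\mathcal N\setminus C)$, the orders $(i,j)$ and $(j,i)$ have probabilities proportional to $1/(s-\nu_i)$ and $1/(s-\nu_j)$. So $i$ comes first with probability at least $1/2$. With $L=\lambda(C)$, the conditional second difference is therefore at least

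$$
\frac1L-\frac1{L+\lambda_i}-\frac1{L+\lambda_j}+\frac1{L+\lambda_i+\lambda_j},
$$

which is positive because $1/x$ is strictly convex. ∎

*Remark.* For identical servers, (5) reads $D(k)=\frac1{(n-k)\nu}-\frac1{k(k+1)\lambda}$, and solving $D(k)\ge0$ recovers Theorem 2 of [1].

## V. AoI Minimization with Server Selection

This section addresses (Q3). A user who waits until time $t$ hears from servers whose total update rate has mean

$$
M(t)=\sum_{i\in\mathcal N}\lambda_iF_i(t).
$$

By (2), one might hope for an AoI near $t+1/M(t)$. Two things must be controlled. The $k$-th response must not come much later than $t$, and $\mathbb E[1/\lambda(K)]$ must not be dominated by rare sets of stale servers.

### A. The Selection Rule

For $S\subseteq\mathcal N$, let $N_S(t)$ be the number of responses from $S$ by time $t$, and let $\mu_S(t)=\sum_{i\in S}F_i(t)$ be its mean.

> **Algorithm 1 (Select and Count).**
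>
> *Input:* a nonempty pool $\mathcal P\subseteq\mathcal N$, a number $\ell\ge\max_{i\in\mathcal P}\lambda_i$, and parameters $t>0$, $r>1$, $d>0$.
>
> 1. Put $p_i=F_i(t)$, $w_i=\lambda_i/\ell$, $b=1-1/r$ and $\beta=2/b$.
> 2. Among the values $w_i$ with $i\in\mathcal P$, let $\gamma$ maximize $J(u)=\beta u+\sum_{i\in\mathcal P:\,w_i\ge u}p_iw_i$.
> 3. Query $S=\{i\in\mathcal P:w_i\ge\gamma\}$ and wait for $k=\lfloor\mu_S(rt)-d\rfloor$ responses.

Step 2 trades the mean collected update rate against the rate of the stalest server kept. Define

$$
m=\sum_{i\in\mathcal P}p_iw_i,\qquad \kappa=\ln(1+r^{d+1}),\qquad B=bm-2-\kappa .
$$

**Theorem 3.** *Assume (A1) and (A2). If $B\ge1$, then Algorithm 1 gives $1\le k\le|S|$ and*

$$
\mathbb E[\Delta(S,k)]\le rt\Big(1+\frac1d\Big)+\frac{\ln r}{\ell}\,\varphi(B),\qquad\varphi(B)=\frac{1-e^{-B}}B+e^{-B}.\tag{6}
$$

The function $\varphi$ is decreasing and $\varphi(1)=1$. For $B>1$ we also have $\varphi(B)\le1/(B-1)$, since this is equivalent to $(B-1)^2\le e^B$.

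The proof needs two lemmas. The first relates the number of responses to the elapsed time, however different the servers are.

**Lemma 1.** *Under (A1), for all $S$ and all $T,v>0$,*

$$
\mathbb E\big[v^{-N_S(vT)}\big]\le v^{-\mu_S(T)}.
$$

*Proof.* For $0<w\le1$, put $x=(v-1)w$ and $\xi(w)=w^{-1/v}\ln(1+x)$. Since $\ln(1+x)\le x$,

$$
w^{1+1/v}\xi'(w)=\frac x{1+x}-\frac{\ln(1+x)}v\ge\frac{(v-1)^2w(1-w)}{v(1+x)}\ge0 .
$$

Hence $\xi(w)\le\xi(1)=\ln v$. Taking $w=q^v$ gives $1+(v-1)q^v\le v^q$ for $0<q\le1$, and this also holds for $q=0$.

Now let $q=\bar F_i(T)$. For both $v\ge1$ and $v\le1$, (A1) gives

$$
\mathbb E\big[v^{\mathbf 1\{R_i>vT\}}\big]=1+(v-1)\bar F_i(vT)\le1+(v-1)q^v\le v^q .
$$

Divide by $v$ and multiply over $i\in S$. ∎

The second lemma shows that the selected set has enough servers at every scale of update rates down to its cutoff.

**Lemma 2.** *Suppose that $m>\beta$. Then $m_S:=\sum_{i\in S}p_iw_i\ge m-\beta\gamma$, and for $0<y\le1/\gamma$,*

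$$
\psi(y):=\sum_{i\in S}p_i\min\{yw_i,1\}\ge(m-\beta)\min\{y,1\}+\beta\ln\max\{y,1\}.
$$

*Proof.* Comparing $\gamma$ with the smallest $w_i$ gives $m_S+\beta\gamma=J(\gamma)\ge m$. This proves the first claim and the case $y\le1$.

Next, $J(u)\le J(\gamma)$ for every $u\in(0,1]$. If some $w_i\ge u$, then raising $u$ to the smallest such $w_i$ does not decrease $J$. Otherwise $J(u)\le\beta<m$. Consequently, for $\gamma\le u\le1$,

$$
H(u):=\sum_{i\in S:\,w_i<u}p_iw_i\ge\beta(u-\gamma).
$$

Let $1\le y\le1/\gamma$. For $0<w\le1$ we have $\min\{y,1/w\}=1+\int_{1/y}^1\mathbf 1\{w<u\}u^{-2}du$. Therefore

$$
\psi(y)=m_S+\int_{1/y}^1\frac{H(u)}{u^2}du\ge m-\beta\gamma+\beta\ln y-\beta\gamma(y-1)\ge m-\beta+\beta\ln y .\qquad∎
$$

*Proof of Theorem 3.* Put $\theta=\ln r$, so that $\theta\ge b$. We proceed in four steps.

*Step 1: the size of $k$.* Since $\kappa\ge(d+1)b$, we have $m-\beta=(B+\kappa)/b\ge1/b+d+1$. In particular Lemma 2 applies, and $\mu_S(rt)\ge m_S\ge m-\beta$. Hence $k\ge1/b>1$ and

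$$
\theta k\ge1.\tag{7}
$$

Also $k\le\mu_S(rt)\le|S|$.

*Step 2: the waiting time.* Let $T=rt$. For $v\ge1$, Markov's inequality and Lemma 1 give

$$
\mathbb P(R_{(k)}>vT)=\mathbb P(N_S(vT)\le k-1)\le v^{k-1-\mu_S(T)}\le v^{-1-d}.
$$

Thus $\mathbb E[R_{(k)}]\le rt(1+1/d)$.

*Step 3: the collected rate.* Let $V=\sum_{i\in K}w_i$ and $I_i=\mathbf 1\{R_i\le t\}$. The number of servers in $S\setminus K$ that respond by time $t$ is $U=(N_S(t)-k)^+$. Lemma 1 with $v=1/r$ gives

$$
\mathbb E[r^U]\le1+\mathbb E\big[r^{N_S(t)-k}\big]\le1+r^{\mu_S(T)-k}\le e^\kappa.\tag{8}
$$

Fix $0<y\le1/\gamma$. Put $\alpha=\min\{y,1\}$ and $a_i=\min\{yw_i,1\}\le\alpha$. Then

$$
yV\ge\sum_{i\in K}a_i\ge\sum_{i\in S}a_iI_i-\alpha U .
$$

Harris's inequality [15] states that a decreasing function and an increasing function of independent variables have nonpositive covariance. Applied to the variables $I_i$, it yields

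$$
\mathbb E\big[r^{-yV}\big]\le\mathbb E\big[r^{-\sum_{i\in S}a_iI_i}\big]\,\mathbb E\big[r^{\alpha U}\big].
$$

By concavity, $1-r^{-a}\ge ba$ for $a\in[0,1]$, so the first factor is at most $e^{-b\psi(y)}$. By Jensen's inequality and (8), the second is at most $e^{\alpha\kappa}$. Lemma 2 and $b\beta=2$ now give

$$
\mathbb E\big[r^{-yV}\big]\le\begin{cases}e^{-By},&0<y\le1,\\ e^{-B}y^{-2},&1\le y\le1/\gamma.\end{cases}\tag{9}
$$

*Step 4: integration.* We always have $V\ge k\gamma$. For $y\ge1/\gamma$, the bound (9) at $1/\gamma$ therefore implies

$$
\mathbb E\big[r^{-yV}\big]\le e^{-B}\gamma^2e^{-\theta k\gamma(y-1/\gamma)} .
$$

Integrating over the three ranges of $y$ and using (7),

$$
\mathbb E\Big[\frac1{\theta V}\Big]=\int_0^\infty\mathbb E\big[r^{-yV}\big]dy\le\frac{1-e^{-B}}B+e^{-B}(1-\gamma)+\frac{e^{-B}\gamma}{\theta k}\le\varphi(B).
$$

The set $K$ is independent of the ages, and $\lambda(K)=\ell V$. So (2) gives $\mathbb E[\min_{i\in K}X_i]\le\theta\varphi(B)/\ell$. Adding the bound of Step 2 proves (6). ∎

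### B. Comparison with Blind Rules

Define

$$
\Gamma=\min_{t>0}\Big\{t+\frac1{M(t)}\Big\},\qquad\varepsilon=\Gamma\max_i\lambda_i,
$$

with $1/0=\infty$, and let $t^*$ attain the minimum. A small $\varepsilon$ means that no single server is likely to be updated within a period of length $\Gamma$. Freshness then has to come from replication.

**Theorem 4.** *Assume (A1), (A2) and $\varepsilon\le1/100$. Run Algorithm 1 with $\mathcal P=\mathcal N$, $\ell=\max_i\lambda_i$, $t=t^*$, $r=1+2\sqrt\varepsilon$ and $d=1/(2\sqrt\varepsilon)$. Then*

$$
(1-5\sqrt\varepsilon)\,\Gamma\le A_{\rm blind}\le A^*\le\mathbb E[\Delta(S,k)]\le(1+6\sqrt\varepsilon)\,\Gamma .
$$

*Proof.* The first inequality is proved in Appendix B. For the last, note that $m=M(t^*)/\ell\ge1/\varepsilon$ and $r\le1.2$. Hence $bm\ge1/(0.6\sqrt\varepsilon)$ and $\kappa\le\ln(1+1.2e)<1.5$. It follows that

$$
B-1\ge bm-4.5\ge bm(1-2.7\sqrt\varepsilon)>0,
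$$

so Theorem 3 applies.

The first term of (6) is $(1+2\sqrt\varepsilon)^2t^*\le(1+6\sqrt\varepsilon)t^*$. The inequality $\ln r\le(r-1)/\sqrt r$ gives $(\ln r)/b\le\sqrt r\le1+\sqrt\varepsilon$. So the second term is at most

$$
\frac{\ln r}{\ell(B-1)}\le\frac{1+\sqrt\varepsilon}{(1-2.7\sqrt\varepsilon)M(t^*)}\le\frac{1+6\sqrt\varepsilon}{M(t^*)} .\qquad∎
$$

Two special cases have simple closed forms.

**Corollary 1.** *Let $(S,k)$ be the scheme of Theorem 4. In both cases below, $\mathbb E[\Delta(S,k)]\sim A^*\sim A_{\rm blind}$.*

*(i) Consider a sequence of systems of exponential servers. Put $W=\sum_i\lambda_i\nu_i$, and suppose that $\max_i\max\{\lambda_i,\nu_i\}=o(\sqrt W)$. Then*

$$
A^*\sim\frac2{\sqrt W},\qquad k\sim\frac{\nu(S)}{\sqrt W}.
$$

*(ii) Consider $n\to\infty$ identical servers with fixed distributions satisfying (A1) and (A2). Suppose that $F(t)\sim ct^a$ as $t\to0$, where $c>0$ and $a\ge1$. With $t_n=(a/(c\lambda n))^{1/(a+1)}$,*

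$$
A^*\sim\Big(1+\frac1a\Big)t_n,\qquad k\sim\frac a{\lambda t_n}.
$$

*Proof.* In (i), the bounds $Wt(1-t\max_i\nu_i/2)\le M(t)\le Wt$ give $\Gamma\sim2/\sqrt W$ and $t^*\sim1/\sqrt W$.

In (ii), we have $t^*\le\Gamma=O(t_n)$. For bounded $s>0$, the objective at $t=st_n$ is $t_n\big(s+(1+o(1))s^{-a}/a\big)$, uniformly in $s$. The function $s+s^{-a}/a$ has its unique minimum at $s=1$. So $t^*\sim t_n$ and $\Gamma\sim(1+1/a)t_n$.

In both cases $\varepsilon\to0$, and Theorem 4 gives the claims on the AoI. Finally, $\mu_S(rt^*)\ge m-\beta\ge1/\varepsilon-\beta$, while $\beta$ and $d$ are $O(\varepsilon^{-1/2})$. Hence $k\sim\mu_S(rt^*)$. This is asymptotic to $t^*\nu(S)$ in (i), and to $nct_n^a=a/(\lambda t_n)$ in (ii), where $S=\mathcal N$. ∎

*Remark.* For identical servers, (i) gives $k\sim\sqrt{n\nu/\lambda}$, in agreement with [1]. Part (ii) covers Gamma response times of shape $a\ge1$, for which the scheme waits for $\Theta(n^{1/(a+1)})$ responses.

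### C. Comparison with a Clairvoyant User

We now drop the condition on $\varepsilon$ and use the stronger benchmark.

**Theorem 5.** *Under (A1) and (A2), for every $n$,*

$$
\mathbb E[Z]\le A^*\le20\,\mathbb E[Z].
$$

*More precisely, choose the time unit so that $\mathbb E[Z]=1$. Let $\Phi=\{i:\lambda_i>1/14\}$ and $Y=\min_{i\in\Phi}R_i$, with $Y=\infty$ if $\Phi$ is empty. The upper bound is achieved as follows.*

*(i) If $\mathbb E[Y]\le6$, use the $(\Phi,1)$ scheme.*

*(ii) Otherwise, use Algorithm 1 with $\mathcal P=\mathcal N\setminus\Phi$, $\ell=1/14$, $t=5/2$, $r=2$ and $d=1$.*

*Proof.* In Case (i), (2) bounds the expected AoI by $6+14=20$.

In Case (ii), we first claim that $\mathbb P(Y>s)\ge1-s/6$. This is clear if $\mathbb P(Y\le s)=0$. Otherwise, (A1) gives $\mathbb P(Y>js)\le\mathbb P(Y>s)^j$ for integers $j\ge0$. Summing over $j$ yields $6<\mathbb E[Y]\le s/\mathbb P(Y\le s)$, which proves the claim.

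For $i\notin\Phi$ and $s\le5/2$, (A2) and Bernoulli's inequality give

$$
\mathbb P(R_i+X_i>s)\ge1-p_i\lambda_is\ge(1-s/14)^{p_iw_i}.
$$

By independence,

$$
1=\mathbb E[Z]\ge\int_0^{5/2}\Big(1-\frac s6\Big)\Big(1-\frac s{14}\Big)^m ds .
$$

The integral decreases in $m$. With $u=23/28$, it equals

$$
\frac{14}3\bigg[\frac{7(1-u^{m+2})}{m+2}-\frac{4(1-u^{m+1})}{m+1}\bigg],
$$

which is $1.007\ldots$ at $m=37/4$. Therefore $m>37/4$. In particular, the pool is nonempty and $B=m/2-2-\ln5>1$. Theorem 3 now gives

$$
\mathbb E[\Delta(S,k)]\le10+14\ln2<20 .\qquad∎
$$

*Remark.* In Theorems 4 and 5, the set $S$ is a block of consecutive servers in the order of their update rates. For exponential servers, Theorem 1(ii) can evaluate all $O(n^2)$ blocks and all $k$. The best candidate meets both guarantees wherever they apply, up to the evaluation error.

## VI. Examples

*Example 1 (Theorem 2 needs concordance).* Take four exponential servers with $\lambda_1=1/10.2$, $\nu_2=\nu_3=1$ and $\nu_4=1/10$. Let $\nu_1\to\infty$, and then let $\lambda_2,\lambda_3\to0$ and $\lambda_4\to\infty$. In the limit, server 1 responds at once, and the mean smallest age falls from $10.2$ to 0 when server 4 responds. Thus $D(k)$ tends to $g_k-10.2\,\pi_k$, where $g_k$ is the mean gap after the $k$-th response and $\pi_k$ is the probability that server 4 gives response $k+1$.

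| $k$ | $g_k$ | $\pi_k$ | limit of $231\,D(k)$ |
|---|---|---|---|
| 1 | $10/21$ | $1/21$ | $-2.2$ |
| 2 | $411/462$ | $20/231$ | $1.5$ |
| 3 | $2031/231$ | $200/231$ | $-9$ |

For suitable finite positive rates, the first $k$ with $D(k)\ge0$ is therefore 2, while the optimum is $k=4$.

*Example 2 (selection is needed).* Take an even number $n$ of exponential servers with $\nu_i=1$. Half have update rate 1, and half have update rate $2^{-n}/n$. If $k\le n/2$, then with probability at least $2^{-n}$ all $k$ responders are of the second kind, so $\mathbb E[\Delta(k)]\ge2$. If $k>n/2$, then $\mathbb E[R_{(k)}]\ge k/n>1/2$. Hence every $(n,k)$ scheme has expected AoI above $1/2$. However, $\varepsilon=\Gamma=O(n^{-1/2})$, so Theorem 4 achieves $O(n^{-1/2})$.

*Example 3 (the constant in Theorem 5 is at least 2).* Take two exponential servers with $\lambda_1=\nu_2=1$, and let $\nu_1,\lambda_2\to\infty$. Either server alone gives expected AoI at least 1, and so does waiting for both. If the user takes the first of the two responses, it comes from server 1 with probability tending to 1. Thus $A^*\to1$, whereas $\mathbb E[Z]\to\mathbb E[\min\{X_1,R_2\}]=1/2$.

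*Example 4 (assumption (A1) cannot be dropped).* Let every $X_i$ be exponential with rate 1. Let $R_i$ be uniform on $[0,1/n]$, plus an independent delay that equals $L=2^n/n$ with probability $1/2$ and 0 otherwise.

A scheme with $k=1$ has expected AoI at least 1. With probability $(n+1)2^{-n}$, at most one server is undelayed, so a scheme with $k\ge2$ has mean waiting time at least 1. Thus $A^*\ge1$. On the other hand, if $C$ is the number of undelayed servers, then

$$
\mathbb E[Z]\le\frac1n+\mathbb E\Big[\frac2{C+1}\Big]+2^{-n}\Big(L+\frac1n\Big)\le\frac7n .
$$

Also $\varepsilon=\Gamma\le3/n$. So the upper bounds in Theorems 4 and 5 both fail for large $n$.

## VII. Conclusion

We extended the analysis of the Pull model to heterogeneous servers. The expected AoI has an exact formula, which for exponential servers can be minimized over $k$ to any precision with polynomially many operations. Under (A1) and (A2), a user who selects her servers can still simply count responses. This is asymptotically optimal among blind rules as $\varepsilon\to0$, and is always within a factor 20 of a clairvoyant user.

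Two questions remain open. We have not determined the best constant in Theorem 5, which lies between 2 and 20, or the complexity of finding the exactly optimal set $S$.

## Appendix

### A. Proof of Theorem 1(ii)

We use the following rescaled form of [12, Lemma 1.2]; see also [11]. For $0<a_0\le a_1$ and $0<\eta\le1/2$, there are $\mathrm{poly}(\log(a_1/(a_0\eta)))$ explicitly given positive nodes $s_j$ and weights $\omega_j$ such that

$$
\Big|\sum_j\omega_je^{-as_j}-\frac1a\Big|\le\frac\eta a\qquad\text{for all }a\in[a_0,a_1].
$$

Use this as a quadrature rule in (3), with the range $[\nu_{\min},\nu(\mathcal N)]$ for the variable $t$ and $[\lambda_{\min},\lambda(\mathcal N)]$ for the variable $x$. In both cases $a_1/a_0\le n\rho$. At each node or pair of nodes, multiplying the linear factors gives all coefficients of $P_t$ and $Q_{t,x}$ in $O(n^3)$ operations.

For the error analysis only, expand each factor $F_j(t)=1-e^{-\nu_jt}$.

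- The first integrand becomes a sum of at most $3^n$ terms $\pm e^{-\nu(C)t}$. Each set $C$ is nonempty, because fewer than $n$ servers have responded. Each term is integrated with error at most $\eta/\nu_{\min}$.
- The second integrand becomes a sum of at most $n3^{n-1}$ terms $\pm\nu_ie^{-\nu(C)t}e^{-\lambda(K)x}$ with $i\in C\cap K$. Each has an integral of absolute value at most $1/\lambda_{\min}$, computed with relative error at most $(1+\eta)^2-1\le3\eta$.

The total error is thus at most $\eta n3^n(1/\nu_{\min}+1/\lambda_{\min})$. On the other hand,

$$
\mathbb E[\Delta(k)]\ge\frac1{\nu(\mathcal N)}+\frac1{\lambda(\mathcal N)}\ge\frac1{n\rho}\Big(\frac1{\nu_{\min}}+\frac1{\lambda_{\min}}\Big).
$$

So $\eta=\delta/(n^23^n\rho)$ suffices, and $\log(1/\eta)=O(n+\log(\rho/\delta))$. ∎

### B. Proof of the Lower Bound in Theorem 4

Choose the time unit so that $\Gamma=1$. Then $\max_i\lambda_i=\varepsilon$. Put

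$$
\Lambda(t)=\sum_i\lambda_i\mathbf 1\{R_i\le t\},\qquad\tilde M(t)=\max\{M(t),1\},\qquad h(t)=\tilde M(t)^{-2}.
$$

Suppose that a blind rule stops at time $\tau$. The servers it has heard from have total rate at most $\Lambda(\tau)$. Condition on the response times and on the rule's own randomness. By (2), the conditional expected AoI is at least $\tau+1/(\Lambda(\tau)+\varepsilon)$.

For every $t$ we have $t+1/\tilde M(t)\ge1$. Bounding $1/x$ below by its tangent at $\tilde M(t)$ gives

$$
t+\frac1{\Lambda(t)+\varepsilon}\ge1-h(t)\big(\Lambda(t)+\varepsilon-\tilde M(t)\big)\ge1-\varepsilon-h(t)\,|\Lambda(t)-M(t)| .
$$

Hence

$$
A_{\rm blind}\ge1-\varepsilon-\mathbb E\Big[\sup_th(t)\,|\Lambda(t)-M(t)|\Big].\tag{10}
$$

Let $\sigma_i$ be independent uniform signs. We apply the standard symmetrization: replace $M$ by an independent copy of $\Lambda$ using Jensen's inequality, and exchange the two copies of each $R_i$ at random. This bounds the expectation in (10) by

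$$
2\,\mathbb E\Big[\sup_th(t)\Big|\sum_i\sigma_i\lambda_i\mathbf 1\{R_i\le t\}\Big|\Big].\tag{11}
$$

The Hájek–Rényi inequality [16] states that, for independent centered variables $\zeta_j$ and positive nonincreasing numbers $c_j$,

$$
\mathbb P\Big(\max_jc_j|\zeta_1+\dots+\zeta_j|\ge u\Big)\le u^{-2}\sum_jc_j^2\operatorname{Var}(\zeta_j).
$$

Condition on the response times and list the servers in order of response. Since $h$ is nonincreasing, the supremum in (11) is attained at a response time. It therefore exceeds $u$ with conditional probability at most $\min\{1,s^2/u^2\}$, where $s^2=\sum_i\lambda_i^2h(R_i)^2$. So its conditional mean is at most $2s$. Moreover,

$$
\mathbb E[s^2]\le\varepsilon\int_0^\infty h(t)^2\,dM(t)\le\varepsilon\int_0^\infty\max\{x,1\}^{-4}dx=\frac{4\varepsilon}3 .
$$

Thus (11) is at most $4\sqrt{4\varepsilon/3}<4.7\sqrt\varepsilon$. Since $\varepsilon\le0.1\sqrt\varepsilon$, (10) gives $A_{\rm blind}\ge1-5\sqrt\varepsilon$. ∎
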